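# Optimal Proxy Counts for the Skeletonization of Laplace and Helmholtz Layer Potentials in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many proxy points are needed to skeletonize one cluster of a three-dimensional single-layer potential discretized by Quadrature by Expansion (QBX). For the Laplace kernel and a proxy sphere $\alpha$ times as large as the cluster, existing estimates with $q$ points decay at the rate $\alpha^{-\sqrt{q/2}}$. Provided the expansion centers of the far targets lie outside the proxy sphere, we construct equally weighted points that attain the rate $\alpha^{-\sqrt q}$, up to a factor $\sqrt q$. This rate is optimal in the worst case over clusters. We then adapt the points to the cluster and allow any real wavenumber $\kappa$. Let the cluster lie on a piecewise smooth surface $\Gamma$ inside the unit proxy sphere $\mathbb S$. The number of points that is necessary and sufficient for accuracy $\epsilon$ on $\mathbb S$ has the order
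$$\log^2(1/\epsilon)\int_\Gamma \operatorname{dist}(y,\mathbb S)^{-2}\,dS+\kappa^2 .$$
This holds when $(1+\kappa)\epsilon$ is below a fixed power of half the distance from $\Gamma$ to $\mathbb S$, with constants that depend only on the regularity of $\Gamma$. For polygonal clusters, it reduces the dependence on the separation from $(\alpha-1)^{-2}$ to $\log(1/(\alpha-1))$.

## 1 Introduction

Boundary integral formulations of elliptic problems produce dense matrices whose off-diagonal blocks have small numerical rank. Fast direct solvers [10, 13, 18] compress these blocks with the Interpolative Decomposition (ID) [4]. To keep the cost low, they replace the far field of each cluster by $q$ proxy points on a surrounding sphere. The choice of these points affects both the cost and the accuracy of the solver.

In the plane, this choice has been analyzed for complex-analytic kernels [17, 22]. For general kernels, the points can be selected numerically [21]. For the three-dimensional Laplace kernel, Xing and Chow [20] proved an error bound using spherical designs of degree $2p$, which take about $2p^2$ points. Fikl and Klöckner [9, Section 4] built on this analysis for their QBX solver. With the proxy radius normalized to one, their estimate of the source skeletonization error has the form
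$$\Big(1+\frac{C_0}{q}\Big)\epsilon_{\rm id}+\frac{C_1}{\alpha-1}\,\alpha^{-p},\qquad q\approx 2p^2, \tag{1}$$
where $\epsilon_{\rm id}$ is the ID tolerance and $\alpha$ is the ratio of the proxy radius to the cluster radius. Both analyses call for about $2\log^2(1/\epsilon)/\log^2\alpha$ points to reach accuracy $\epsilon$, whatever the shape of the cluster. Neither gives a lower bound, and the Helmholtz case is left open in [9].

The contributions of this paper are the following.

- We improve the rate in (1) from $\alpha^{-\sqrt{q/2}}$ to $\alpha^{-\sqrt q}$, up to a factor $\sqrt q$ (Corollary 1). This halves the proxy count asymptotically. No choice of points has a better worst-case rate (Theorem 2).
- We prove an estimate for points adapted to the cluster, valid for all $\kappa\ge0$ (Theorem 1 and Corollary 2). The estimates apply to the QBX-regularized kernel, provided the far expansion centers lie outside the proxy sphere.
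- We prove that the resulting count has the optimal order for every regular surface cluster, jointly in the tolerance, the separation and the wavenumber, at sufficiently small tolerances (Theorem 3).
- We bound the constant in these estimates independently of $q$ and of the gap between the far field and the proxy sphere, when the far expansion balls do not enter the proxy ball (Proposition 1).

Several ingredients come from earlier work. Controlling a truncated expansion through its proxy samples is the strategy of [20]. The points are selected by the barrier method of Batson, Spielman and Srivastava [2], in the equal-weight form developed in [1, 5, 6]. That minimal oversampling improves exponential rates is observed in [5, Remark 14]. Graded covers are familiar from hierarchical matrices [12]. The $\kappa^2$ growth is the classical count of degrees of freedom of a radiated field [3]. Engquist and Zhao [7] proved rank bounds in $\kappa$ for fixed sets and tolerance, and we borrow their comparison of the trace with the Frobenius norm. The main new step is the lower bound in Sections 5.2 and 5.3, which shows that the cells of a graded cover contribute independently to the rank, even at exponentially small tolerances.

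Section 2 collects the required expansions. Section 3 describes the selection of the proxy points. Section 4 states the results and proves the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2 Preliminaries

We consider the single-layer kernel
$$G(x,y)=\frac{e^{\mathrm i\kappa|x-y|}}{4\pi|x-y|},\qquad \kappa\ge0 .$$
Lengths are measured in units of the proxy radius, so the proxy surface is the unit sphere $\mathbb S$. We write $\mathbb B(x,t)$ for open balls and $d(y)=1-|y|$. If $E$ is a sphere or a ball, $\|f\|_E$ denotes the root mean square of $f$ over $E$.

A *charge* is a complex measure $v$ with compact support in $\mathbb B(0,1)$. Its total variation is $\|v\|_1$ and its potential is $u_v=\int G(\cdot,y)\,dv(y)$. Vectors indexed by a finite set of points are identified with charges. A *solution* is a function satisfying $\Delta u+\kappa^2u=0$. The constants $c,C>0$ may change from line to line.

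### 2.1 Kernel Expansions

For a center $z$ and $r=|y-z|<t=|x-z|$, the addition theorem gives
$$G(x,y)=\frac1{4\pi}\sum_{\ell\ge0}g_\ell(r,t)P_\ell(\cos\gamma),\qquad g_\ell(r,t)=\mathrm i\kappa(2\ell+1)j_\ell(\kappa r)h_\ell(\kappa t),$$
where $\gamma$ is the angle between $x-z$ and $y-z$. For $\kappa=0$ we have $g_\ell=r^\ell/t^{\ell+1}$, and the radial functions are powers.

Let $G_p^z$ be the sum over $\ell\le p$. As a function of $x$, it lies in the space $\mathcal O_p(z)$ of outgoing multipoles of degree at most $p$. As a function of $y$, it lies in the space $\mathcal R_p(z)$ of regular waves of degree at most $p$. Both spaces have dimension $(p+1)^2$.

We use the following facts for $x>0$ [19, Chapter 10]. First, $|j_\ell(x)|\le x^\ell/(2\ell+1)!!$ and
$$j_\ell(x)=\frac{x^\ell}{(2\ell+1)!!}\prod_k\Big(1-\frac{x^2}{\zeta_k^2}\Big),\qquad \zeta_k>\ell,\qquad \sum_k\zeta_k^{-2}=\frac1{4\ell+6}. \tag{2}$$
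Second, $|xh_\ell(x)|$ is nonincreasing, and
$$|xh_\ell(x)|\le\sum_{k=0}^\ell\frac{(\ell+k)!}{2^kk!(\ell-k)!}\,x^{-k}\le(2\ell-1)!!\,x^{-\ell}e^{x}. \tag{3}$$
The last step holds because the coefficient with $k=\ell-j$ is at most $(2\ell-1)!!/j!$. Finally, the mean of a solution over $\mathbb B(x,\rho)$ is $u(x)\cdot3j_1(\kappa\rho)/(\kappa\rho)$, so
$$|u(x)|^2\le C\rho^{-3}\int_{\mathbb B(x,\rho)}|u|^2\qquad\text{if }\kappa\rho\le1. \tag{4}$$

**Lemma 1.**

(a) *If $\beta>1$, $|y-z|\le\rho/\beta$ and $|x-z|\ge\rho$, then*
$$|G(x,y)-G_p^z(x,y)|\le\frac{e^{\kappa\rho}}{4\pi\rho}\,\frac{\beta^{-p}}{\beta-1}.$$

(b) *If $r\le t$ and $\ell\ge\max(1,2\kappa t)$, then $|g_\ell(r,t)|\le4t^{-1}(r/t)^{\ell/2}$.*

(c) *Let $u$ be a solution in $\mathbb B(z,1)$ and let $k\ge\max(1,\kappa)$ be an integer. On $\mathbb B(z,1)$, the local expansion of $u$ of order $k$ about $z$ is bounded by $(k+1)^2e^{2k}\sup_{|x-z|\le1/2}|u(x)|$.*

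(d) *For every charge $v$ and $t\ge1$, we have $\int_{|x|=t}|u_v|^2\,dS\le4\pi\|u_v\|_{\mathbb S}^2$.*

*Proof.* We treat $\kappa>0$. The same estimates hold for the powers that replace $j_\ell$ and $h_\ell$ when $\kappa=0$.

(a) The bound on $j_\ell$, the monotonicity of $|xh_\ell|$ and (3) give $|g_\ell(r,t)|\le t^{-1}(r/\rho)^\ell e^{\kappa\rho}$. Sum over $\ell>p$.

(b) For $x\le\ell/2$, formula (2) gives $j_\ell(x)>0$ and
$$\frac{xj_\ell'}{j_\ell}=\ell-\sum_k\frac{2x^2}{\zeta_k^2-x^2}\ge\frac\ell2 .$$
Monotonicity gives $\operatorname{Re}(xh_\ell'/h_\ell)\le-1$. The Wronskian $j_\ell h_\ell'-j_\ell'h_\ell=\mathrm i/x^2$ then yields $|xj_\ell h_\ell|\le(\ell/2+1)^{-1}$. Hence $|g_\ell(t,t)|\le4/t$. Also $j_\ell(\kappa r)\le(r/t)^{\ell/2}j_\ell(\kappa t)$, by the first inequality.

(c) The term of degree zero is bounded by $|u(z)|$. For $1\le\ell\le k$, put $t=\ell/(2k)\le1/2$. On $|x-z|=t$, the term of degree $\ell$ is at most $2\ell+1$ times the maximum of $|u|$ on that sphere. Since $\kappa t\le\ell/2$, the product in (2) at $x=\kappa t$ is at least $e^{-\ell}$. So for $r\le1$,
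$$|j_\ell(\kappa r)|/j_\ell(\kappa t)\le(2ek/\ell)^\ell\le e^{2k}.$$
Sum over $\ell\le k$.

(d) Expand $u_v$ about the origin, and use Parseval's identity and the monotonicity of $|xh_\ell|$. ∎

### 2.2 Quadrature by Expansion

In the QBX method [15], each target $x_i$ has an expansion center $o_i$ and an expansion ball of radius $|x_i-o_i|$ about it. Let $Q_iu$ be the value at $x_i$ of the local expansion of $u$ of order $p_{\rm qbx}$ about $o_i$. This is a linear combination of derivatives of $u$ at $o_i$. The regularized kernel is $K(x_i,y)=Q_i[G(\cdot,y)]$.

If $u$ is a solution near the closed expansion ball, truncation is an orthogonal projection on its boundary (cf. [8]). Let $\sigma_i$ be the uniform probability measure on that boundary. Then
$$Q_iu=\int\sum_{\ell\le p_{\rm qbx}}(2\ell+1)P_\ell(\cos\gamma)\,u\,d\sigma_i,\qquad |Q_iu|^2\le(p_{\rm qbx}+1)^2\int|u|^2\,d\sigma_i, \tag{5}$$
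where $\gamma$ is the angle from $x_i-o_i$.

### 2.3 Harmonic Functions

We need two classical results.

*Carleson embedding* [14]. Let $\mu$ be a positive measure on $\mathbb B(0,1)$ with $\mu(\mathbb B(x,t))\le\Lambda t^2$ for all $x\in\mathbb S$ and $t>0$. Then the Poisson integral $\mathcal Pf$ satisfies $\int|\mathcal Pf|^2d\mu\le C\Lambda\|f\|_{\mathbb S}^2$.

*Propagation of smallness* [16, Theorem 1.1]. Let $\Omega$ be a Euclidean domain, $\Omega_0$ a nonempty subdomain and $F\subset\Omega$ compact. There is $\vartheta\in(0,1]$ such that every complex harmonic function $U$ on $\Omega$ satisfies
$$\sup_F|U|\le2\big(\sup_{\Omega_0}|U|\big)^\vartheta\big(\sup_\Omega|U|\big)^{1-\vartheta}.$$

## 3 Schemes for Selecting Proxy Points

### 3.1 Proxy Skeletonization

Let $Y\subset\mathbb B(0,1)$ be a finite source cluster with weights $w$, and let $\mathbf W=\operatorname{diag}(w)$. Let $X$ be the targets of the other clusters. The block to be compressed is $\mathbf A=K(X,Y)\mathbf W$.

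We split $X$ into $X^{\rm near}$ and $X^{\rm far}$, and require that $|o_i|>1$ for every far target. In [9], the split is made according to the targets themselves. We use the centers because $Q_iu$ depends only on $u$ near $o_i$. For the unregularized kernel the two conventions agree.

**Method 1 (Source Skeletonization).** Given a list $P$ of $q$ points on $\mathbb S$ and a weight $\omega>0$, form
$$\mathbf B=\begin{bmatrix}\omega\,G(P,Y)\mathbf W\\ K(X^{\rm near},Y)\mathbf W\end{bmatrix}.$$
Compute a column subset $J$ and a matrix $\mathbf R$ with $\|\mathbf B-\mathbf B_J\mathbf R\|_2\le\epsilon_{\rm id}$. Approximate $\mathbf A$ by $\mathbf A_J\mathbf R$.

The weight in [9] is $\omega=1$. As in the error analysis given there, we use the plain kernel at the proxy points.

### 3.2 Cluster Covers

The proxy points will be built from a cover of the cluster by balls that shrink toward $\mathbb S$. Let $\Gamma\subset\mathbb B(0,1)$ be a compact set containing $Y$, and let $\delta=\operatorname{dist}(\Gamma,\mathbb S)$.

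**Method 2 (Graded Cover).** Repeatedly choose an uncovered point $z_a\in\Gamma$ that maximizes $d$. Set $d_a=d(z_a)$, and mark $\mathbb B(z_a,d_a/2)$ as covered.

Distinct centers satisfy
$$|z_a-z_b|\ge\tfrac12\max(d_a,d_b). \tag{6}$$
Thus the balls $\mathbb B(z_a,d_a/4)$ are disjoint, and the procedure stops after finitely many steps. We call the indices $a=1,\dots,M$ *cells*.

**Definition 1 (Regular Surface).** A *patch of size $t$* is a rigidly moved copy, dilated by $t$, of a graph $\{(\xi,\psi(\xi)):\xi\in[0,1]^2\}$, where $\psi\in C^2$, $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|D^2\psi\|_2\le1/10$. A nonempty compact set $\Gamma\subset\mathbb B(0,1)$ is *$\theta$-regular* if, for all $y\in\Gamma$ and $0<t\le2$, the set $\Gamma\cap\mathbb B(y,t)$ has area at most $t^2/\theta$ and contains a patch of size $\theta t$. For such a set, let
$$\mathcal A(\Gamma)=\int_\Gamma d(y)^{-2}\,dS .$$

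Necessarily $\theta<1$. Any finite union of closed nondegenerate $C^2$ triangles is regular for some $\theta$, so edges and corners are allowed. Up to a factor of four, $\mathcal A(\Gamma)$ is comparable to the area of $\Gamma$ in the Poincaré metric of the proxy ball.

**Lemma 2.** *If $\Gamma$ is $\theta$-regular, then $\theta\mathcal A\le M\le25\theta^{-2}\mathcal A\le100\theta^{-3}\delta^{-2}$ and $\sum_ad_a^2\le64\theta^{-3}$.*

*Proof.* On $\mathbb B(z_a,d_a/2)$ we have $d\ge d_a/2$, so this ball contributes at most $1/\theta$ to $\mathcal A$. Each of the disjoint balls $\mathbb B(z_a,d_a/4)$ contains a patch of area at least $\theta^2d_a^2/16$, on which $d\le5d_a/4$. The total area of $\Gamma$ is at most $4/\theta$. These three facts give the stated bounds. ∎

### 3.3 Point Selection

Let $V\subset C(\mathbb S)$ have dimension $n$, and let $\phi(x)\in\mathbb C^n$ list the values of a basis that is orthonormal for $\|\cdot\|_{\mathbb S}$. For $q>n$, put $s=\sqrt q-\sqrt n$ and $t=s/\sqrt q$.

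**Method 3 (Proxy Points).** Start from $\mathbf H=s\sqrt n\,\mathbf I$. Repeat $q$ times: choose $x\in\mathbb S$ to minimize the trace of the inverse of $\mathbf H-t\mathbf I+\phi(x)\phi(x)^*$, append $x$ to $P$, and replace $\mathbf H$ by this matrix.

The next lemma is known [5, Proposition 8]. We include its short proof, which follows [2].

**Lemma 3.** *The resulting points satisfy $s\|f\|_{\mathbb S}\le\|f(P)\|_2$ for all $f\in V$.*

*Proof.* We show by induction that $\mathbf H\succ0$ and $\operatorname{tr}\mathbf H^{-1}\le1/t-1$. Initially this holds with equality. Suppose it holds at some step, and put $\mathbf U=\mathbf H^{-1}$. Then $\mathbf Z=(\mathbf H-t\mathbf I)^{-1}$ is positive definite and $\mathbf Z=\mathbf U+t\mathbf U\mathbf Z$. By the Sherman–Morrison formula, the trace does not increase if
$$\frac{\phi^*\mathbf Z^2\phi}{t\operatorname{tr}\mathbf U\mathbf Z}-\phi^*\mathbf Z\phi\ge1 .$$
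The mean of the left side over $\mathbb S$ is
$$\Big(\frac1t-\operatorname{tr}\mathbf U\Big)+\Big(\frac{\operatorname{tr}\mathbf U\mathbf Z^2}{\operatorname{tr}\mathbf U\mathbf Z}-t\operatorname{tr}\mathbf U\mathbf Z\Big).$$
The first bracket is at least one. The second is nonnegative, since $(\operatorname{tr}\mathbf U\mathbf Z)^2\le\operatorname{tr}\mathbf U\operatorname{tr}\mathbf U\mathbf Z^2$ and $t\operatorname{tr}\mathbf U<1$. So a suitable $x$ exists. After $q$ steps, $\mathbf H\succ0$ gives $\sum_{x\in P}\phi\phi^*\succ(qt-s\sqrt n)\mathbf I=s^2\mathbf I$. ∎

## 4 Estimates of Skeletonization Error

Two constants enter the estimates. Let $c_0$ be the least number such that
$$\sum_{x_i\in X^{\rm far}}|Q_iu_v|^2\le c_0^2\,\|u_v\|_{\mathbb S}^2\quad\text{for all charges }v,$$
and let $c_1=\|w\|_2+\|w_J\|_2\|\mathbf R\|_2$. The constant $c_0$ is finite by Lemma 1(d) and interior derivative estimates at the centers. It does not depend on the cluster, the proxy points or the tolerance. As in [9], the constant $c_1$ involves the interpolation matrix. If the entries of $\mathbf R$ have modulus at most one, then $c_1\le(1+|J|)\sqrt{|Y|}\max|w|$.

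**Theorem 1.** *Let $\kappa\ge0$, $\beta>1$ and $z_1,\dots,z_M\in\mathbb B(0,1)$, with $d_a=d(z_a)$. Suppose that the closed balls of radii $d_a/\beta$ about the points $z_a$ cover $Y$. Choose integers $p_a\ge0$ and set*
$$n=\sum_a(p_a+1)^2,\qquad \tau=\max_a\frac{e^{\kappa d_a}}{4\pi d_a}\,\frac{\beta^{-p_a}}{\beta-1}.$$
*For $q>n$, put $s=\sqrt q-\sqrt n$, and let $P$ be given by Method 3 for $V=\sum_a\mathcal O_{p_a}(z_a)|_{\mathbb S}$. Then every charge $v$ supported in the union of these balls satisfies*
$$\|u_v\|_{\mathbb S}\le\frac1s\|u_v(P)\|_2+\Big(1+\frac{\sqrt q}s\Big)\tau\|v\|_1, \tag{7}$$
*and every output of Method 1 satisfies*
$$\|\mathbf A-\mathbf A_J\mathbf R\|_2\le\max\Big\{1,\frac{c_0}{\omega s}\Big\}\epsilon_{\rm id}+c_0c_1\Big(1+\frac{\sqrt q}s\Big)\tau . \tag{8}$$

A single ball gives the direct improvement of (1).

**Corollary 1.** *Let $\alpha>1$, $s>0$ and $q\ge(s+1)^2$. There are $q$ points, depending only on $q$, $s$ and $\kappa$, such that for every cluster in $|y|\le1/\alpha$,*
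$$\|\mathbf A-\mathbf A_J\mathbf R\|_2\le\max\Big\{1,\frac{c_0}{\omega s}\Big\}\epsilon_{\rm id}+c_0c_1\Big(1+\frac{\sqrt q}s\Big)\frac{e^\kappa\alpha^{s+2}}{4\pi(\alpha-1)}\,\alpha^{-\sqrt q}.$$

If $\omega s\ge c_0$, the first term is exactly $\epsilon_{\rm id}$, and for fixed $s$ the second is $O(c_1\sqrt q\,\alpha^{-\sqrt q})$. Alternatively, take $\omega=1$ and $s=\eta\sqrt q$ with $0<\eta<1$. The first term then has the same form as in (1), and the second is $O(c_1\alpha^{-(1-\eta)\sqrt q})$.

The graded cover gives a count that depends on the shape of the cluster.

**Corollary 2.** *Let $\Gamma$ be $\theta$-regular, $\kappa\ge0$ and $0<\epsilon\le1/2$. There are*
$$q\le C(\theta)\Big(\mathcal A(\Gamma)\log^2\frac1{\delta\epsilon}+\kappa^2\Big)$$
*points such that, for every cluster $Y\subset\Gamma$,*
$$\|\mathbf A-\mathbf A_J\mathbf R\|_2\le\Big(1+\frac{c_0^2}{\omega^2q}\Big)\epsilon_{\rm id}+c_0c_1\epsilon .$$

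To state the converse, we ask only that a proxy set work when the ID is exact.

**Definition 2 (Optimal Proxy Count).** Let $q_*(\Gamma,\epsilon)$ be the least size of a set $P\subset\mathbb R^3\setminus\Gamma$ with the following property. Every finitely supported charge $v$ on $\Gamma$ with $u_v(P)=0$ satisfies $\|u_v\|_{\mathbb S}\le\epsilon\|v\|_1$.

If $P$ has fewer points, some $v$ violates this condition. Take $Y=\operatorname{supp}v$ with unit weights, divide $v$ by its largest entry, and let $J$ omit that entry. This gives an exact ID of $G(P,Y)$ with coefficients of modulus at most one. Its residual potential has root mean square greater than $\epsilon$ on $\mathbb S$.

**Theorem 2.** *Let $\kappa=0$, and let $\Gamma$ be the closed ball of radius $1/\alpha$ or its boundary. Then $q_*(\Gamma,\epsilon)>q$ whenever*
$$\epsilon<\frac{\alpha^{-\sqrt q}}{4\pi(2\sqrt q+1)} .$$
*For fixed $\alpha$, as $\epsilon\to0$,*
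$$\sqrt{q_*(\Gamma,\epsilon)}=\frac{\log(1/\epsilon)}{\log\alpha}+O\big(\log\log(1/\epsilon)\big).$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $\theta$, such that the following holds. For every $\theta$-regular $\Gamma$, every $\kappa\ge0$ and every $0<\epsilon\le(\delta/2)^C/(1+\kappa)$,*
$$c\Big(\mathcal A(\Gamma)\log^2\frac1\epsilon+\kappa^2\Big)\le q_*(\Gamma,\epsilon)\le C\Big(\mathcal A(\Gamma)\log^2\frac1\epsilon+\kappa^2\Big).$$

As examples, let $\Gamma=\Gamma_0/\alpha$ with $1<\alpha\le2$, where $\Gamma_0$ lies in the closed unit ball and touches $\mathbb S$. For each shape below, $\theta$ can be taken independent of $\alpha$.

| $\Gamma_0$ | Order of $\mathcal A(\Gamma)$ as $\alpha\to1$ |
|---|---|
| Unit sphere | $(\alpha-1)^{-2}$ |
| Equatorial disc | $(\alpha-1)^{-1}$ |
| Finite union of flat triangles | $\log(1/(\alpha-1))$ |

The first two entries follow by direct integration. In the third case, only vertices of $\Gamma_0$ can lie on $\mathbb S$. There $d(y)$ is comparable to $\alpha-1$ plus the distance from $y$ to the corresponding vertices of $\Gamma$. By comparison, (1) requires the factor $(\alpha-1)^{-2}$ in all three cases.

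### 4.1 Matrix Bounds from Proxy Samples

*Proof of Theorem 1.* Assign each point of $\operatorname{supp}v$ to the first ball that contains it, and expand about the center of that ball. Lemma 1(a), with $\rho=d_a$, gives $u_v=f+e$ on $\mathbb S$, where $f\in V$ and $|e|\le\tau\|v\|_1$. Since $\dim V\le n$, Lemma 3 gives
$$\|u_v\|_{\mathbb S}\le s^{-1}\|f(P)\|_2+\tau\|v\|_1\le s^{-1}\big(\|u_v(P)\|_2+\sqrt q\,\tau\|v\|_1\big)+\tau\|v\|_1 .$$
This is (7).

Let $\xi$ be a unit vector, and set $v=\mathbf W(\xi-\mathbf R\xi)$, with $\mathbf R\xi$ extended by zero outside $J$. Then $\|v\|_1\le c_1$, and $(\mathbf A-\mathbf A_J\mathbf R)\xi$ has entries $Q_iu_v$. The ID tolerance gives
$$\omega^2\|u_v(P)\|_2^2+\sum_{x_i\in X^{\rm near}}|Q_iu_v|^2\le\epsilon_{\rm id}^2 .$$
By (7), the far entries have Euclidean norm at most
$$\frac{c_0}s\|u_v(P)\|_2+c_0c_1\Big(1+\frac{\sqrt q}s\Big)\tau .$$
Combining the near and far parts with the triangle inequality in $\mathbb R^2$ proves (8). ∎

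*Proof of Corollary 1.* Take $M=1$, $z_1=0$, $\beta=\alpha$ and $p_1=\lfloor\sqrt q-s\rfloor-1$. Then $\sqrt q-\sqrt n\ge s$ and $p_1\ge\sqrt q-s-2$. ∎

*Proof of Corollary 2.* Use the cover from Method 2 with $\beta=2$, and set
$$p_a=\Big\lceil\frac{\kappa d_a+\log(1/(\delta\epsilon))}{\log2}\Big\rceil,\qquad q=4n .$$
Then $s=\sqrt q/2$ and $(1+\sqrt q/s)\tau=3\tau\le\epsilon$. Lemma 2 bounds $q$. Finally, $\max\{1,2x\}\le1+x^2$. ∎

Applying (7) with the same choices proves the upper bound in Theorem 3, since $\epsilon\le\delta$ there. Applying (7) with the choices of Corollary 1 and $s=1$ proves the upper bound in Theorem 2.

**Remark 1.** The improvement also holds in the maximum norm used in [20]. For $\kappa=0$, $M=1$ and $z_1=0$, every $f\in V$ satisfies $|f|\le(p+1)\|f\|_{\mathbb S}$. The proof of (7) and the maximum principle then give
$$\sup_{|x|\ge1}|u_v|\le\frac{p+1}s\|u_v(P)\|_2+\Big(1+\frac{(p+1)\sqrt q}s\Big)\tau\|v\|_1 .$$
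For $q\ge(1+\eta)^2(p+1)^2$, this has the form of [20, Proposition 1], up to the factor $1+1/\eta$.

**Remark 2.** By (5), each $Q_i$ is a measure of total variation at most $p_{\rm qbx}+1$. Hence (7) also applies to target skeletonization, if the cover contains the expansion balls and the proxy block is $\omega K(X,P)$. The proof of (8) then applies to the transposed matrix. In that case $c_0$ is the norm of $u\mapsto(w_ju(y_j))$ over the far sources, which must satisfy $|y_j|>1$. For an ID with $k$ rows and interpolation matrix $\mathbf L$, one takes $c_1=(p_{\rm qbx}+1)(\sqrt{|X|}+\sqrt k\|\mathbf L\|_2)$.

### 4.2 Bounds on the Far-Field Constant

**Proposition 1.** *Suppose that the closed expansion balls of the far targets lie in $1\le|x|\le D$. Suppose also that $\mu=\sum_{x_i\in X^{\rm far}}\sigma_i$ satisfies $\mu(\mathbb B(x,t))\le\Lambda t^2$ for all $x$ and $t$. Then, with an absolute constant $C$,*
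$$c_0^2\le C(p_{\rm qbx}+1)^2\,\Lambda\,(\log2D+\kappa D).$$

On a quasi-uniform surface mesh of width $h$, with expansion radii comparable to $h$, we have $\Lambda=O(h^{-2})$. If the weights are $O(h^2)$ and the ID coefficients are bounded, then $c_1=O((1+|J|)h)$. So $c_0c_1=O(1+|J|)$, uniformly in $h$.

*Proof.* By (5), it suffices to bound $\int|u|^2d\mu$ for $u=u_v$ with $\|u\|_{\mathbb S}=1$.

On the shell $2^k\le|x|\le2^{k+1}$ with $k\ge1$, apply (4) with $\rho=\min(1/\kappa,2^{k-1})$. By Fubini's theorem and Lemma 1(d), the shell contributes at most
$$C\Lambda\rho^{-1}\int_{2^{k-1}\le|x|\le2^{k+2}}|u|^2\le C\Lambda(1+\kappa2^k).$$
Summing over $2^k\le D$ gives the stated bound for $|x|\ge2$.

For $|x|\le2$, write $u=f+g$ in $\Omega=\{1<|x|<3\}$, where $(-\Delta+\kappa^2)f=0$ and $f=u$ on $\partial\Omega$. The function $|f|$ is subharmonic. It is therefore bounded by the sum of the exterior Poisson integral of $|u|$ on $\mathbb S$ and the interior Poisson integral of $|u|$ on $|x|=3$. By Lemma 1(d), the second is at most $C$ for $|x|\le2$. The first is the Kelvin transform of $\mathcal P|u|$, and inversion is bi-Lipschitz on $1\le|x|\le2$. The Carleson embedding thus gives $\int_{|x|\le2}|f|^2d\mu\le C\Lambda$.

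The remainder $g$ vanishes on $\partial\Omega$ and satisfies $(-\Delta+\kappa^2)g=2\kappa^2u$. By the maximum principle,
$$|g(x)|\le\int_\Omega\Phi(x-y)|u(y)|\,dy,\qquad \Phi(x)=\frac{\kappa^2e^{-\kappa|x|}}{2\pi|x|}.$$
We have $\int\Phi\,dx\le2$. Since $\Phi$ is radially decreasing, we also have $\int\Phi(x-y)\,d\mu(x)\le\Lambda\kappa/\pi$. Schur's test and Lemma 1(d) give $\int_{|x|\le2}|g|^2d\mu\le C\Lambda\kappa$. ∎

## 5 Lower Bounds on the Proxy Count

Call a linear space $\mathcal V$ of charges on a finite subset of $\Gamma$ *$\epsilon$-visible* if $\|u_v\|_{\mathbb S}>\epsilon\|v\|_1$ for every nonzero $v\in\mathcal V$. The condition $u_v(P)=0$ consists of $|P|$ linear equations, so
$$q_*(\Gamma,\epsilon)\ge\dim\mathcal V. \tag{9}$$
Since $\|v\|_1\ge\|v\|_2$, the map $v\mapsto u_v|_{\mathbb S}$ also has at least $\dim\mathcal V$ singular values above $\epsilon$. The bounds below therefore apply to any low-rank approximation of this map.

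### 5.1 Spherical Clusters

*Proof of Theorem 2.* Let $p=\lfloor\sqrt q\rfloor$. Choose a cubature rule $(\hat y_j,\lambda_j)$ for the mean over $\mathbb S$ that has positive weights and is exact to degree $2p$. For a spherical polynomial $f=\sum_{\ell\le p}f_\ell$, let $v$ place the charge $\lambda_jf(\hat y_j)$ at $\hat y_j/\alpha$.

By the Cauchy–Schwarz inequality, $\|v\|_1\le\|f\|_{\mathbb S}$. For $\ell\le p$, the component of degree $\ell$ of $u_v|_{\mathbb S}$ is $\alpha^{-\ell}f_\ell/(4\pi(2\ell+1))$. Hence
$$\|u_v\|_{\mathbb S}\ge\frac{\alpha^{-p}}{4\pi(2p+1)}\|f\|_{\mathbb S}.$$
For the stated $\epsilon$, these charges form an $\epsilon$-visible space of dimension $(p+1)^2>q$. Together with the upper bound from Section 4.1, this gives the asymptotic formula. ∎

### 5.2 Contribution of a Single Cell

From now on, $\Gamma$ is $\theta$-regular, the cells come from Method 2, and constants may depend on $\theta$. Write $z_a=|z_a|e_a$ with $|e_a|=1$, and define the observation ball
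$$E_a=\mathbb B(z_a+3d_ae_a,\,d_a).$$
It lies in $\mathbb B(z_a,4d_a)$ and in the shell $1+d_a<|x|<1+3d_a$.

**Lemma 4.** *There is $C_*=C_*(\theta)>0$ with the following property. For every cell $a$ and every integer $p\ge\max(1,\kappa d_a)$, there is a space $\mathcal V_a$ of charges on a finite subset of $\Gamma\cap\mathbb B(z_a,d_a/4)$ such that*
$$\dim\mathcal V_a\ge3(p+1)^2,\qquad \|u_v\|_{E_a}\ge e^{-C_*p}\|v\|_1\quad\text{for all }v\in\mathcal V_a .$$

*Proof.* The ball $\mathbb B(z_a,d_a/4)$ contains a patch of $\Gamma$ of size $\theta d_a/4<1$. Move and dilate it to the unit graph of Definition 1. This only decreases the potentials, and the new wavenumber, still denoted by $\kappa$, is at most $p$. The graph has diameter less than $3/2$, and $|\psi|\le1/10$ and $|\nabla\psi|\le1/7$.

Let $N\ge p+1$ be an integer to be fixed below, and put $h=1/N$. Then $\kappa h\le1$ and $h\le1/2$. Let $y_1,\dots,y_{N^2}$ be the points of the graph above $h\mathbb Z^2\cap[0,1)^2$. Let $\nu_i$ be their upward unit normals, and put $o_i=y_i+\nu_i$. Taylor's formula gives
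$$|\nu_i\cdot(y_j-y_i)|\le|y_j-y_i|^2/20,\qquad\text{so}\qquad 1\le|y_j-o_i|\le5/2 . \tag{10}$$

*A matrix of near interactions.* Define
$$T_{ij}=4\pi h\big[G(y_i+h\nu_i,y_j)-G(y_i+2h\nu_i,y_j)\big].$$
Every diagonal entry equals $e^{\mathrm i\kappa h}-\frac12e^{2\mathrm i\kappa h}$, whose modulus lies in $[1/2,3/2]$.

For $i\ne j$, put $r=|y_i-y_j|\ge h$ and $\varrho(t)=|y_i+t\nu_i-y_j|$. By (10), for $0\le t\le2h$ we have $\varrho\ge r/2$ and $|\varrho'|\le C(r+h/r)$. The derivative of $e^{\mathrm i\kappa\varrho}/\varrho$ with respect to $\varrho$ has modulus at most $\kappa/\varrho+1/\varrho^2\le C/(hr)$. Therefore
$$|T_{ij}|\le C(h+h^2/r^2).$$
Summing the squares over the grid shows that each row has norm at most $C$. Thus
$$|\operatorname{tr}\mathbf T|\ge N^2/2,\qquad \|\mathbf T\|_F\le CN. \tag{11}$$

*Truncation.* Let $k\ge6N$ be an integer. Form $\widetilde{\mathbf T}$ by replacing the kernel in row $i$ with its expansion of order $k$ about $o_i$.

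Let $x$ be $y_i+h\nu_i$ or $y_i+2h\nu_i$, and put $r_0=|x-o_i|\le1-h$. The error $e(y)=G(y,x)-G_k^{o_i}(y,x)$ is a solution in $|y-o_i|>r_0$. For $r_0<t\le3$, orthogonality and Lemma 1(b) give
$$\int_{|y-o_i|=t}|e|^2\,dS=\frac{t^2}{4\pi}\sum_{\ell>k}\frac{|g_\ell(r_0,t)|^2}{2\ell+1}\le C\sum_{\ell>k}\frac1\ell\Big(\frac{r_0}t\Big)^\ell .$$
The balls $\mathbb B(y_j,h/2)$ are disjoint and, by (10), lie in $1-h/2\le|y-o_i|\le3$. Apply (4) to these balls and integrate in $t$ to obtain
$$\sum_j|e(y_j)|^2\le Ch^{-3}\sum_{\ell>k}\frac1{\ell(\ell-1)}=\frac C{h^3k}.$$
So each row of $\mathbf T-\widetilde{\mathbf T}$ has squared norm at most $CN/k$. We fix $k$ as a large constant multiple of $N$, so that these rows have norm at most $1/4$. Then (11) gives $|\operatorname{tr}\widetilde{\mathbf T}|\ge N^2/4$ and $\|\widetilde{\mathbf T}\|_F\le CN$.

*Counting singular values.* Suppose that exactly $m$ singular values of $\widetilde{\mathbf T}$ exceed $1/8$. The modulus of the trace is at most the sum of the singular values, so
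$$N^2/4\le N^2/8+CN\sqrt m .$$
Hence $m\ge cN^2$. We fix $N$ as a large constant multiple of $p+1$, so that $m\ge3(p+1)^2$. Let $\mathcal V_a$ be the span of the corresponding right singular vectors.

For $v\in\mathcal V_a$, some index $i$ satisfies
$$|(\widetilde{\mathbf T}v)_i|\ge\frac{\|v\|_2}{8N}\ge\frac{\|v\|_1}{8N^2}.$$
This entry is $4\pi h$ times the difference of two values of the local expansion of $u_v$ of order $k$ about $o_i$. By (10), $u_v$ is a solution in $\mathbb B(o_i,1)$, so Lemma 1(c) applies. The closed ball of radius $1/2$ about $o_i$ lies in $F=\{|x|\le3,\ x_3\ge1/3\}$. Therefore
$$\sup_F|u_v|\ge e^{-Cp}\|v\|_1. \tag{12}$$

*Propagation to the observation ball.* Consider the domain
$$\Omega=\mathbb B(0,20/\theta)\setminus\big([-1,2]^2\times[-1/5,1/5]\big).$$
It contains $F$ and has distance at least $1/10$ from the patch, so $|u_v|\le\|v\|_1$ on $\Omega$. In the present coordinates, $|z_a|\le1/\theta$. The ball $E_a$ has radius $4/\theta$, and its center $x_0$ satisfies $11/\theta\le|x_0|\le13/\theta$. Hence $E_a\subset\Omega$.

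The ball $\mathbb B(x_0,2)$ contains a unit ball $\mathbb B_0$ with center in $\mathbb Z^3$. There are finitely many possibilities for $\mathbb B_0$, all determined by $\theta$. The function $U(x,t)=u_v(x)e^{\kappa t}$ is harmonic on $\Omega\times(-1,1)$. Apply propagation of smallness with the compact set $F\times\{0\}$ and the subdomain $\mathbb B_0\times(-1,1)$. For some $\vartheta=\vartheta(\theta)>0$, this gives
$$\sup_F|u_v|\le2e^\kappa\big(\sup_{\mathbb B(x_0,2)}|u_v|\big)^\vartheta\|v\|_1^{1-\vartheta}.$$
By (12) and $\kappa\le p$, it follows that $\sup_{\mathbb B(x_0,2)}|u_v|\ge e^{-Cp}\|v\|_1$. Finally, (4) with $\rho=h$ bounds this supremum by $CN^{3/2}\|u_v\|_{E_a}$. ∎

### 5.3 Combining the Cells

The potentials of different cells might cancel. We prevent this by discarding cells and imposing linear conditions, while keeping a fixed fraction of the dimension.

**Lemma 5.** *There are $c,C>0$, depending only on $\theta$, such that for $\epsilon\le(\delta/2)^C$ there is an $\epsilon$-visible space of dimension at least $c\,\mathcal A(\Gamma)\log^2(1/\epsilon)-C\kappa^2$.*

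*Proof.* Put
$$\beta=e^{C_*+2},\qquad H=8\beta,\qquad p=\Big\lfloor\frac{\log(1/\epsilon)}{C_*+2}\Big\rfloor .$$
By Lemma 2, if the exponent $C$ is large enough, then
$$p\ge\log(6M/\delta). \tag{13}$$

*Selecting cells.* Call distinct cells $a,b$ *close* if $|z_a-z_b|<H\min(d_a,d_b)$. Since $d$ is 1-Lipschitz, this implies $d_b\ge d_a/(H+1)$. For the cells $b$ close to $a$, the balls $\mathbb B(z_b,d_a/(4H+4))$ are therefore disjoint, and they lie in $\mathbb B(z_a,(H+1)d_a)$. So each cell is close to at most $64(H+1)^6$ others.

By Lemma 2, at most $C\kappa^2/p^2$ cells have $\kappa Hd_a>p$. We discard these, and take a maximal family $\mathcal F$ of the remaining cells that has no close pair. Then
$$|\mathcal F|\ge cM-C\kappa^2/p^2 .$$

For $a\in\mathcal F$, let $\mathcal V_a'$ consist of those $v$ in the space $\mathcal V_a$ of Lemma 4 that satisfy two conditions:

1. $\int f\,dv=0$ for all $f\in\mathcal R_p(z_a)$.
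2. $u_v$ is orthogonal to $\mathcal R_p(z_a)$ in $L^2(E_a)$.

Each condition removes at most $(p+1)^2$ dimensions, so $\dim\mathcal V_a'\ge(p+1)^2$. The supports are disjoint for different cells. By Lemma 2, the direct sum $\mathcal V=\bigoplus_{a\in\mathcal F}\mathcal V_a'$ has the required dimension.

*Interactions between cells.* Let $v=\sum_bv_b\in\mathcal V$ be nonzero, and choose $a$ to maximize $\|v_a\|_1$. We claim that for each $b\ne a$ there is $f_b\in\mathcal R_p(z_a)$ with
$$\sup_{E_a}|u_{v_b}-f_b|\le\delta^{-1}e^p\beta^{-p}\|v_b\|_1. \tag{14}$$

Suppose first that $d_b\le d_a$. For $x\in E_a$, we have both $|x-z_b|\ge d_a$ and $|x-z_b|\ge|z_a-z_b|-4d_a$. Hence
$$5|x-z_b|\ge|z_a-z_b|\ge Hd_b .$$
Apply Lemma 1(a) about $z_b$ with $\rho=Hd_b/5$. The support of $v_b$ lies within $d_b/4\le\rho/\beta$ of $z_b$, and we have $\kappa\rho\le p$ and $\rho\ge\delta$. The truncated expansion vanishes by condition 1. This proves (14) with $f_b=0$.

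Suppose next that $d_b>d_a$. For $y\in\operatorname{supp}v_b$, inequality (6) gives
$$|y-z_a|\ge|z_a-z_b|-d_b/4\ge\tfrac12|z_a-z_b|\ge Hd_a/2 .$$
Put $\rho=Hd_a/2$, so that again $\kappa\rho\le p$ and $\rho\ge\delta$. Points of $E_a$ lie within $4d_a=\rho/\beta$ of $z_a$. Lemma 1(a) about $z_a$, with $x$ and $y$ exchanged, proves (14). Here $f_b$ is the local expansion of $u_{v_b}$ of order $p$.

*Visibility.* Project $u_v$ onto the orthogonal complement of $\mathcal R_p(z_a)$ in $L^2(E_a)$. This fixes $u_{v_a}$, by condition 2, and annihilates every $f_b$. Lemma 4, (14) and (13) give
$$\|u_v\|_{E_a}\ge\big(e^{-C_*p}-M\delta^{-1}e^{-(C_*+1)p}\big)\|v_a\|_1\ge\frac{e^{-C_*p}}{2M}\|v\|_1 .$$
The ball $E_a$ lies in a shell of width $2d_a$ outside $\mathbb S$. Lemma 1(d) therefore gives $\|u_v\|_{E_a}^2\le6d_a^{-2}\|u_v\|_{\mathbb S}^2$. Using (13) once more,
$$\|u_v\|_{\mathbb S}\ge\frac\delta{6M}e^{-C_*p}\|v\|_1\ge e^{-(C_*+1)p}\|v\|_1>\epsilon\|v\|_1 . \qquad ∎$$

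### 5.4 Dependence on the Wavenumber

**Lemma 6.** *There is an absolute constant $c>0$ such that, for $\kappa>0$ and $\epsilon\le c/(1+\kappa)$, there is an $\epsilon$-visible space of dimension at least $c\,\theta^2\kappa^2$.*

*Proof.* Take a patch of size $\theta$ in $\Gamma$, and rotate the axes so that it is a graph over a horizontal square. Let $b\ge1$ be an absolute constant to be fixed. Place points $y_j$ on the patch above a square grid of spacing $b/\kappa$, with $\lfloor\theta\kappa/b\rfloor+1$ points on each side. Their number lies between $(\theta\kappa/b)^2$ and $(1+\kappa)^2$.

Fix a nonzero smooth function $0\le\chi\le1$ on $\mathbb S$, supported in $x_3\ge9/10$. Put
$$I(\eta)=\int_{\mathbb S}\chi(x)e^{-\mathrm ix\cdot\eta}\,dS .$$
Letting $t\to\infty$ in Lemma 1(d) gives
$$(4\pi)^3\|u_v\|_{\mathbb S}^2\ge\int_{\mathbb S}\Big|\sum_jv_je^{-\mathrm i\kappa x\cdot y_j}\Big|^2dS\ge\sum_{i,j}v_i\bar v_j\,I\big(\kappa(y_i-y_j)\big).$$
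For $i\ne j$, the vector $\eta=\kappa(y_i-y_j)$ satisfies $|\eta_3|\le|\eta|/7$. The stationary points $\pm\eta/|\eta|$ of the phase thus stay a fixed distance from $\operatorname{supp}\chi$. Three integrations by parts give $|I(\eta)|\le C|\eta|^{-3}$.

The off-diagonal entries in each row therefore have absolute sum at most $Cb^{-3}$. We choose $b$ so that this is at most $I(0)/2$. By Gershgorin's theorem,
$$\|u_v\|_{\mathbb S}\ge c\|v\|_2\ge\frac{c\,\|v\|_1}{1+\kappa}$$
for all charges on the grid. Decreasing $c$ proves the lemma. ∎

*Proof of Theorem 3.* The upper bound was proved in Section 4.1. For a large enough exponent $C$, Lemmas 5 and 6 both apply, and (9) gives
$$q_*\ge c\,\mathcal A(\Gamma)\log^2(1/\epsilon)-C\kappa^2\qquad\text{and}\qquad q_*\ge c\,\kappa^2 .$$
The second inequality is trivial for $\kappa=0$. Adding a large multiple of it to the first proves the lower bound. ∎

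## 6 Conclusions

For the Laplace kernel and arbitrary clusters, the optimal proxy count is asymptotically $\log^2(1/\epsilon)/\log^2\alpha$, half of what the earlier estimates require. For a regular surface cluster and small tolerances, the count has the order $\mathcal A(\Gamma)\log^2(1/\epsilon)+\kappa^2$. Both counts are attained by equally weighted points on the usual proxy sphere, with stable dependence on the ID tolerance.

The results have several limitations. They concern one compression step for the single-layer kernel, and do not address the accumulation of errors across levels. The lower bounds measure the error on the whole proxy sphere, so a particular arrangement of near and far targets may need fewer points. The constants in Theorem 3 have not been optimized, and we report no numerical experiments. Method 3 also costs more than reading a tabulated design, although the points of Corollary 1 can be computed once and reused for every Laplace cluster. The exact leading constant for clusters other than the ball and the sphere remains open.

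## References

1. F. Bartel, M. Schäfer, T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.* 65 (2023).
2. J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
3. O. M. Bucci, G. Franceschetti. On the degrees of freedom of scattered fields. *IEEE Trans. Antennas Propag.* 37 (1989).
4. H. Cheng, Z. Gimbutas, P.-G. Martinsson, V. Rokhlin. On the compression of low rank matrices. *SIAM J. Sci. Comput.* 26 (2005).
5. A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.
6. M. Dolbeault, M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
7. B. Engquist, H. Zhao. Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. *Comm. Pure Appl. Math.* 71 (2018).
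8. C. L. Epstein, L. Greengard, A. Klöckner. On the convergence of local expansions of layer potentials. *SIAM J. Numer. Anal.* 51 (2013).
9. A. Fikl, A. Klöckner. A fast direct solver for boundary integral equations using quadrature by expansion. arXiv:2504.13809.
10. A. Gillman, P. Young, P.-G. Martinsson. A direct solver with O(N) complexity for integral equations on one-dimensional domains. *Front. Math. China* 7 (2012).
11. L. Greengard, V. Rokhlin. A new version of the fast multipole method for the Laplace equation in three dimensions. *Acta Numer.* 6 (1997).
12. W. Hackbusch, B. N. Khoromskij, R. Kriemann. Hierarchical matrices based on a weak admissibility criterion. *Computing* 73 (2004).
13. K. L. Ho, L. Greengard. A fast direct solver for structured linear systems by recursive skeletonization. *SIAM J. Sci. Comput.* 34 (2012).
14. L. Hörmander. $L^p$ estimates for (pluri-)subharmonic functions. *Math. Scand.* 20 (1967).
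15. A. Klöckner, A. Barnett, L. Greengard, M. O'Neil. Quadrature by expansion: a new method for the evaluation of layer potentials. *J. Comput. Phys.* 252 (2013).
16. J. Korevaar, J. L. H. Meyers. Logarithmic convexity for supremum norms of harmonic functions. *Bull. London Math. Soc.* 26 (1994), 353–362.
17. M. Lepilov, J. Xia. Accuracy analysis of the proxy point method with applications to some Toeplitz matrices. arXiv:2605.24231.
18. P.-G. Martinsson, V. Rokhlin. A fast direct solver for boundary integral equations in two dimensions. *J. Comput. Phys.* 205 (2005).
19. F. W. J. Olver et al. (eds.). *NIST Handbook of Mathematical Functions*. Cambridge University Press (2010).
20. X. Xing, E. Chow. Error analysis of an accelerated interpolative decomposition for 3D Laplace problems. *Appl. Comput. Harmon. Anal.* 49 (2020).
21. X. Xing, E. Chow. Interpolative decomposition via proxy points for kernel matrices. *SIAM J. Matrix Anal. Appl.* 41 (2020).
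22. X. Ye, J. Xia, L. Ying. Analytical low-rank compression via proxy point selection. *SIAM J. Matrix Anal. Appl.* 41 (2020).
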